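# Step-Size Sensitivity, Problem by Problem: Two-Sided Bounds for Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds based on the stability index appear to track how the loss of a stochastic method changes with its step size. We prove bounds that are two-sided on each individual convex problem. They concern the expected loss averaged over a run of $T$ steps, with non-increasing step sizes that sum to at least four times the first.

Under interpolation with exact lower bounds, the stability-index bound for SPS and SPP, taken at its best reference point, is within a factor $O(\log T)$ of the true suboptimality at every step size. This needs no smoothness or Lipschitz assumption.

Next consider $L$-smooth losses whose mean satisfies a reflection inequality, as in least squares or in logistic regression with bounded optimal margins. For step sizes up to $1/L$, we determine the suboptimality of SGD up to factors that depend only on the constant in that inequality. It is a Moreau envelope, evaluated at the starting point plus the accumulated noise. On the same class, SPS, NGN and SPP with constant step size $\alpha$ have loss, measured from the sample lower bounds, at most $O(1+\alpha L)$ times that of SGD with any step size up to $\alpha$. A two-dimensional least-squares problem shows that this factor is needed.

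## 1 Introduction

Learning rates are tuned by fixing a problem and plotting the loss against the step size. Schaipp, Gower and Taylor (2026), abbreviated SGT below, proposed a theory of this curve. They bound the suboptimality of a model-based method through a *stability index* $\delta_t$. They show that, at a common point and sample, the index of SGD is at least that of the stochastic Polyak step size (SPS), the non-negative Gauss–Newton step (NGN) and stochastic proximal point (SPP). In their experiments, the bound and the true loss have the same shape.

Two questions remain. The first is whether this agreement has a reason, since an upper bound can be far from the truth on a given problem. The second is how the methods really compare, since they follow different trajectories and their indices are evaluated at different points. Worst-case examples answer neither question, because the hard problem may change with the step size. We answer both with lower bounds that hold on the problem being solved.

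**Summary and contributions.** All sample losses are convex, and performance is the expected loss averaged over a run with non-increasing step sizes.

- **The stability bound has a converse.** For methods with convex lower models, the optimized bound of SGT is at most $O(\log T)$ times the sum of the true suboptimality and the average index. For SPS and SPP under interpolation with exact lower bounds, it therefore equals the true suboptimality up to $O(\log T)$. The logarithm is necessary (Theorem 3.3).
- **The learning-rate curve of SGD has a formula.** Suppose the losses are $L$-smooth, the objective is *balanced* (Section 3.2), the step sizes sum to at least $4\alpha_1$, and $\alpha_1L$ is bounded away from $2$ from below. Then the suboptimality is, up to constants, the expectation of one Moreau envelope (Theorem 4.1). The constants involve neither the dimension nor a condition number. For $\alpha_1\le1/L$, the curve is U-shaped up to constants (Corollary 4.2).
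- **The adaptive methods are bracketed at every step size.** For smooth losses and constant step size $\alpha$, the loss of SPS, NGN and SPP above the sample lower bounds matches a Moreau envelope within $O((1+\alpha L)\log T)$. If each sample loss satisfies a Polyak–Łojasiewicz inequality, this factor is bounded uniformly in $\alpha$ and the curve has a plateau (Theorem 4.4).
- **A smaller index does not mean a smaller loss.** On smooth balanced problems with $T\ge4$, the three methods lose at most a factor $O(1+\alpha L)$ against SGD. They can lose this much even when SGD is stable at the same step size (Corollary 4.5, Proposition 4.6).

**Limitations.** We do not treat non-convex losses, momentum or warmup. The average of the losses is not the loss of the averaged iterate. For the last iterate, our only general result concerns rate exponents (Corollary 3.4). The lower bound in Theorem 4.1 fails without balancedness (Appendix B.3). The paper contains no experiments, and constants are not optimized.

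**Setup and background.** We minimize $f(x)=\mathbb E_s[f(x,s)]$ over $\mathbb R^d$. Each $f(\cdot,s)$ is real-valued and convex, and $f$ is finite with a minimizer $x_\star$ and minimum $f_\star$. The samples $s_t$ are i.i.d., $x_1$ is deterministic, and $\alpha_1\ge\dots\ge\alpha_T>0$.

A model $f_x(\cdot,s)$ of the sample loss defines the update and its stability index:

$$x_{t+1}=\arg\min_y\ f_{x_t}(y,s_t)+\frac{\|y-x_t\|^2}{2\alpha_t},$$

$$\delta_t=f(x_t,s_t)-f_{x_t}(x_{t+1},s_t)-\frac{\|x_{t+1}-x_t\|^2}{2\alpha_t}.$$

Let $g_t\in\partial f(x_t,s_t)$, and let $C_s\le\inf f(\cdot,s)$ be integrable lower bounds when these are needed. The linear, truncated and square-root models give $x_{t+1}=x_t-\gamma_tg_t$ with

$$\gamma_t^{\rm SGD}=\alpha_t,\qquad \gamma_t^{\rm SPS}=\min\Big\{\alpha_t,\frac{f(x_t,s_t)-C_{s_t}}{\|g_t\|^2}\Big\},\qquad \gamma_t^{\rm NGN}=\frac{\alpha_t}{1+\frac{\alpha_t\|g_t\|^2}{2f(x_t,s_t)}}.$$

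The iterate stays put if $g_t=0$, and NGN always uses $C_s=0$. The exact model $f_x(\cdot,s)=f(\cdot,s)$ gives SPP.

**Notation.** Put $h=f-f_\star$, $h_t=\mathbb E\,h(x_t)$ and $S=\sum_{t\le T}\alpha_t$. We assume that $h_t$ and $\mathbb E\delta_t$ are finite. The *average suboptimality* and *average index* are

$$R=\frac1S\sum_{t=1}^T\alpha_th_t,\qquad \Delta=\frac1S\sum_{t=1}^T\alpha_t\,\mathbb E\delta_t.$$

The Moreau envelope of $h$ is

$$e_S(z)=\min_u\ h(u)+\frac{\|u-z\|^2}{2S}.$$

We write $\sigma^2=f_\star-\mathbb E\,C_s\ge0$. In the terminology of SGT, this is the interpolation constant plus the lower-bound estimation error. Finally, $\mathbb E_t$ denotes expectation given $s_1,\dots,s_{t-1}$.

## 2 Related Work

**Model-based methods.** The framework is due to Asi and Duchi (2019) and Davis and Drusvyatskiy (2019). Upper bounds valid for large step sizes were given for SPS by Loizou et al. (2021) and Orabona and D'Orazio (2025), and for NGN by Orvieto and Xiao (2024). The upper half of our Theorem 4.4 follows these arguments. Orvieto et al. (2022) observed that SPS is biased without interpolation, and this bias drives Proposition 4.6(i).

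**Tightness of convex bounds.** Cesari and Colomboni (2026) find the worst-case last-iterate error of model-based methods on Lipschitz problems, for every constant step size in fixed dimension. Grimmer and Shen (2026) give exact worst-case results for smooth SGD. These results take a supremum over problems. Balsubramani (2026) expresses the slack in SGD bounds through quantities along the trajectory.

**Instance-wise results.** Upper and lower bounds for SGD on individual least-squares problems appear in Berthier et al. (2020) and Zou et al. (2023). They rely on linear dynamics, and within that class they give finer information on particular iterates than we do. Dieuleveut et al. (2020) give small-step expansions for strongly convex problems. Wu et al. (2025) relate the paths of deterministic gradient descent and $\ell_2$-regularization for smooth convex functions. They also point out that sharp least-squares analyses do not carry over to logistic regression. We know of no earlier non-asymptotic, dimension-free characterization like Theorem 4.1 beyond quadratics.

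**Techniques.** Lemma 3.2 is a stochastic relative of inverse theorems in approximation theory, whose versions for monotone flows go back to D. Brézis (1975). Using an earlier iterate as the reference point is familiar from Shamir and Zhang (2013).

## 3 Theoretical Analysis

We use the following conditions on the model, for all $x,y,s$.

- **(A1)** $f_x(\cdot,s)$ is real-valued and convex.
- **(A2)** $f_x(x,s)=f(x,s)$ and $f_x(y,s)\le f(y,s)$.
- **(A3)** $f_x(y,s)\ge C_s$.

SGD satisfies (A1)–(A2), and SPS and SPP satisfy all three. NGN can violate (A2), so we treat it directly in Section 4.2.

### 3.1 Convex Case

The bound of SGT (Lemma 3.2 and Theorem 3.3 there) holds for any reference point. The best choice gives

$$\boxed{\ \Omega=e_S(x_1)+\Delta\ }\tag{1}$$

Choosing $x_\star$ instead gives the familiar $\|x_1-x_\star\|^2/(2S)+\Delta$. We first recall the one-step inequality, in a form that we will reuse.

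**Lemma 3.1.** *Assume (A1)–(A2). Let $v_t=(x_t-x_{t+1})/\alpha_t$ and $\varepsilon_t=\delta_t-\frac{\alpha_t}2\|v_t\|^2$. Then $\varepsilon_t\ge0$, and for all $u$,*

$$f(u,s_t)\ge f(x_t,s_t)+\langle v_t,u-x_t\rangle-\varepsilon_t,\tag{2}$$

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\alpha_t\big[f(x_t,s_t)-f(u,s_t)\big]+2\alpha_t\delta_t.\tag{3}$$

*Proof.* By optimality, $v_t$ is a subgradient of the model at $x_{t+1}$. So (A2) gives $f(u,s_t)\ge f_{x_t}(x_{t+1},s_t)+\langle v_t,u-x_{t+1}\rangle$, which is (2) by the definition of $\delta_t$. Taking $u=x_t$ gives $\varepsilon_t\ge0$. For (3), expand $\|x_t-\alpha_tv_t-u\|^2$ and apply (2). ∎

The idea behind the converse is that a run with small loss cannot travel far. It therefore exhibits a good reference point close to $x_1$.

**Lemma 3.2.** *Let $x_2,\dots,x_T$ be any random points. Suppose that there are numbers $c,q_t\ge0$ such that*

$$\mathbb E\|x_m-x_k\|^2\le2c\sum_{t=k}^{m-1}\alpha_t(h_k+q_t)\qquad\text{for all }1\le k<m\le T.$$

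*With $Q=\frac1S\sum_t\alpha_tq_t$, we have $e_S(x_1)\le5R+c\,(4R+Q)\log_2T$.*

*Proof.* Call $\sum_{t\in I}\alpha_t$ the mass of a set $I$ of indices. Let $I_0=\{1\}$. For $j\ge1$, let $I_j$ be the shortest block of consecutive indices following $I_{j-1}$ whose mass $M_j$ is at least $2^j\alpha_1$. Let $I_J$ be the last block that can be completed.

Since $\alpha_t\le\alpha_1$, we have $2^j\alpha_1\le M_j\le(2^j+1)\alpha_1$, and the leftover mass is below $2^{J+1}\alpha_1$. Hence

$$J\le\log_2T,\qquad M_j+M_{j+1}\le4M_j,\qquad S\le(2^{J+2}+J)\alpha_1\le5M_J.$$

Let $k_j$ minimize $h_t$ over $I_j$, so that $k_0=1$ and $M_jh_{k_j}\le\sum_{t\in I_j}\alpha_th_t$. In particular, $h_{k_J}\le5R$. The hypothesis gives

$$\mathbb E\|x_{k_{j+1}}-x_{k_j}\|^2\le2c\Big(4\sum_{t\in I_j}\alpha_th_t+\sum_{t=k_j}^{k_{j+1}-1}\alpha_tq_t\Big).$$

Summing over $j<J$ and using Cauchy–Schwarz yields $\mathbb E\|x_{k_J}-x_1\|^2\le2cJS(4R+Q)$. Now take $u=x_{k_J}$ in the definition of $e_S(x_1)$, and take expectations. ∎

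**Theorem 3.3 (Converse of the stability bound).** *Under (A1)–(A2),*

$$R\le\Omega\le(5+4\log_2T)(R+\Delta).$$

*If (A3) also holds, then*

$$\boxed{\ R\le\Omega\le(6+5\log_2T)(R+\sigma^2).\ }$$

*The order $\log T$ cannot be improved, even for SPS with $d=1$ and $\sigma^2=0$.*

*Proof.* Summing (3) in expectation, with $u$ deterministic, gives $R\le\Omega$.

Next, sum (3) from $k$ to $m-1$ with $u=x_k$, which is independent of $s_t$ for $t\ge k$. After dropping the terms $-h_t\le0$, we obtain the hypothesis of Lemma 3.2 with $c=1$ and $q_t=\mathbb E\delta_t$. Therefore

$$\Omega\le(5+4\log_2T)R+(1+\log_2T)\Delta.$$

Under (A3), we have $\delta_t\le f(x_t,s_t)-C_{s_t}$, so $\Delta\le R+\sigma^2$. Appendix B.1 proves the last claim. ∎

For constant step size, Theorem 3.4 of SGT bounds the last iterate by

$$h_T\le\Omega^{\rm last}:=\Omega+\sum_{k=1}^{T-1}\frac1{(T-k)(T-k+1)}\sum_{t=k}^T\mathbb E\delta_t.$$

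This bound captures every polynomial rate slower than $1/T$.

**Corollary 3.4 (Last iterate).** *Assume (A1)–(A3), $\sigma^2=0$ and a constant step size. If $h_t\le At^{-a}$ for all $t\le T$ and some $a\in(0,1)$, then*

$$\Omega^{\rm last}\le(7+6\log_2T)\,\frac{A\,T^{-a}}{1-a}.$$

*Proof.* We have $\mathbb E\delta_t\le h_t$, and every average of $t^{-a}$ over $\{k,\dots,T\}$ is at most $T^{-a}/(1-a)$. Apply Theorem 3.3 and $\sum_{k<T}1/k\le1+\log_2T$. ∎

> **Takeaway.** When $\sigma^2=0$, the optimized bound for SPS and SPP follows the true average suboptimality within $O(\log T)$, on every convex problem and at every step size.

### 3.2 Balanced Case

When $\sigma^2$ is large, $\Omega$ can overestimate $R$, because it charges for noise in directions where $f$ is flat. We now refine the bound so that it does not. The refinement has a converse under one geometric condition, in which we always take $\kappa\ge5$.

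- **(B)** $f$ is *$\kappa$-balanced*: $\ h(2x-y)\le\kappa\,[h(x)+h(y)]$ for all $x,y$.

In words, reflecting one good point through another gives a good point. Every convex quadratic with a minimizer has $\kappa=5$. Linear models whose scalar losses satisfy $0<m\le\phi_s''\le M$ have $\kappa=5M/m$, whatever the features. Logistic regression has $\kappa=24e^{2r}$ if the margins at $x_\star$ are at most $r$ in absolute value. Appendix B.2 verifies these claims.

Let $\bar v_t=\mathbb E_tv_t$. Define the point reached by following only the noise, and the refined bound:

$$z=x_1-\sum_{t=1}^T\alpha_t(v_t-\bar v_t),\qquad \Phi=\mathbb E\,e_S(z)+\frac1{2S}\sum_{t=1}^T\alpha_t^2\,\mathbb E\|\bar v_t\|^2+\bar\varepsilon.$$

Here $\bar\varepsilon=\frac1S\sum_t\alpha_t\mathbb E\varepsilon_t$. For SGD, $\bar\varepsilon=0$.

**Theorem 3.5 (Refined bound).** *Under (A1)–(A2), we have $R\le\Phi\le\Omega$. If (B) also holds, then*

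$$\Phi\le(\kappa-1)R+(\kappa+1)h_{T+1}+2\bar\varepsilon.$$

*Proof.* Put $A=\sum_t\alpha_t\bar v_t=z-x_{T+1}$. We have $x_t-x_{T+1}=\sum_{r\ge t}\alpha_rv_r$, and $\mathbb E\langle\bar v_t,v_r\rangle=\mathbb E\langle\bar v_t,\bar v_r\rangle$ for $r\ge t$. Consequently,

$$2\sum_t\alpha_t\,\mathbb E\langle\bar v_t,x_t-x_{T+1}\rangle=\mathbb E\|A\|^2+\sum_t\alpha_t^2\,\mathbb E\|\bar v_t\|^2.\tag{4}$$

Applying $\mathbb E_t$ to (2) gives

$$h(u)\ge h(x_t)+\langle\bar v_t,u-x_t\rangle-\mathbb E_t\varepsilon_t.\tag{5}$$

By continuity, (5) holds almost surely for all $u$ at once. We may therefore let $u$ depend on future samples.

*Proof of $R\le\Phi$.* In the definition of $e_S(z)$, replace $h$ by the average of the minorants (5) with weights $\alpha_t/S$. The resulting quadratic is minimized at $u=z-A=x_{T+1}$. Thus

$$\mathbb E\,e_S(z)\ge R-\bar\varepsilon-\frac1S\sum_t\alpha_t\,\mathbb E\langle\bar v_t,x_t-x_{T+1}\rangle+\frac{\mathbb E\|A\|^2}{2S},$$

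and (4) gives the claim.

*Proof of $\Phi\le\Omega$.* For deterministic $u$, orthogonality of martingale increments gives

$$\mathbb E\|u-z\|^2=\|u-x_1\|^2+\sum_t\alpha_t^2\,\mathbb E\|v_t-\bar v_t\|^2.$$

Hence $\Phi\le h(u)+\|u-x_1\|^2/(2S)+\Delta$. Minimize over $u$.

*Proof of the converse.* Taking $u=x_{T+1}$ in $e_S(z)$ and using (4) gives

$$\Phi\le h_{T+1}+\frac1S\sum_t\alpha_t\,\mathbb E\langle\bar v_t,x_t-x_{T+1}\rangle+\bar\varepsilon.$$

By (5) at $u=2x_t-x_{T+1}$ and (B), each inner product is at most $(\kappa-1)h(x_t)+\kappa h(x_{T+1})+\mathbb E_t\varepsilon_t$. ∎

## 4 Model Choices

The quantities $\Omega$ and $\Phi$ depend on the trajectory. For smooth losses, we can replace them by formulas that depend only on the problem. Throughout this section, each $f(\cdot,s)$ is $L$-smooth. The proofs are in Appendices A and B.

### 4.1 Linear Model (SGD)

Let $\zeta_t=\nabla f(x_\star,s_t)$, and assume $\mathbb E\|\zeta_t\|^2<\infty$. These vectors are i.i.d. and centered. Define

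$$\boxed{\ \mathcal E=\mathbb E\,e_S\Big(x_1-\sum_{t=1}^T\alpha_t\zeta_t\Big).\ }\tag{6}$$

Thus we add all the noise to the starting point, then record the value of a single proximal step of size $S$.

**Theorem 4.1 (Suboptimality of SGD).** *Let $\alpha_1<2/L$ and $\omega=\min\{1,2-\alpha_1L\}$. Then SGD satisfies $R\le14\,\mathcal E/\omega^2$. If moreover (B) holds and $S\ge4\alpha_1$, then*

$$\boxed{\ \frac{\mathcal E}{30\kappa^2}\le R\le\frac{14\,\mathcal E}{\omega^2}.\ }$$

For a quadratic with Hessian eigenpairs $(\lambda_i,w_i)$, formula (6) is the bias–variance sum

$$\mathcal E=\frac12\sum_i\frac{\lambda_i}{1+S\lambda_i}\Big(\langle w_i,x_1-x_\star\rangle^2+\mathbb E\langle w_i,\zeta_1\rangle^2\sum_t\alpha_t^2\Big).$$

In general, the formula sees the sample losses only through $h$ and the law of the noise at $x_\star$. Changing $h$ by a bounded factor changes $\mathcal E$ by at most that factor, however much the Hessian varies.

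Now fix a schedule $1=\eta_1\ge\dots\ge\eta_T>0$ with $N=\sum_t\eta_t\ge4$, and let $\alpha_t=\alpha\eta_t$. Write $R(\alpha)$ for the resulting suboptimality, and set

$$B(\alpha)=e_{\alpha N}(x_1),\qquad V(\alpha)=\mathbb E\,e_{\alpha N}\Big(x_\star-\alpha\sum_t\eta_t\zeta_t\Big).$$

**Corollary 4.2 (Shape of the curve).** *Assume (B). For step sizes in $(0,1/L]$, and with implied constants depending only on $\kappa$, we have $R(\alpha)\asymp B(\alpha)+V(\alpha)$. In addition:*

1. *If $\alpha'\le\alpha\le\alpha''$, then $R(\alpha)\lesssim\max\{R(\alpha'),R(\alpha'')\}$.*
2. *$R(2\alpha)\asymp R(\alpha)$.*
3. *If $V(\alpha')\ge B(\alpha')$ and $\alpha\ge\alpha'$, then $R(\alpha)\gtrsim(\alpha/\alpha')R(\alpha')$.*

> **Takeaway.** On every smooth balanced problem, the curve of SGD on $(0,1/L]$ is U-shaped up to constants, and a dyadic grid finds a near-best step size. Once noise dominates, the suboptimality grows at least linearly.

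### 4.2 Truncated, Square-Root and Exact Models (SPS, NGN, SPP)

From now on the step size $\alpha$ is constant and arbitrary. Put $\ell_s=f(\cdot,s)-C_s\ge0$. Let $\mu\in[0,L]$ be such that

$$\|\nabla\ell_s(x)\|^2\ge2\mu\,\ell_s(x)\qquad\text{for all }x,s.\tag{7}$$

The choice $\mu=0$ is always valid. A positive $\mu$ is available, for example, in least squares with $C_s=0$ when the Gram matrix of every mini-batch is uniformly positive definite. Different batches need not have a common solution.

Define $\alpha_\mu=\alpha/(1+\alpha\mu)$ and $\alpha_L=\alpha/(1+\alpha L)$.

**Lemma 4.3.** *For SPS, NGN and SPP, and every $u$,*

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-\frac{\alpha_L}2\,\ell_{s_t}(x_t)+8\alpha_\mu\,\ell_{s_t}(u).$$

We measure the loss from the lower bounds, writing $\mathcal L=R+\sigma^2$ and $K(S)=e_S(x_1)+\sigma^2$. When $C_s=0$, $\mathcal L$ is simply the average training loss.

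**Theorem 4.4 (Loss of the adaptive methods).** *For SPS, NGN and SPP with $L$-smooth losses satisfying (7), and every $\alpha>0$,*

$$\boxed{\ \frac{K(\alpha_\mu T)}{5+16\log_2T}\le\mathcal L\le16\,\frac{1+\alpha L}{1+\alpha\mu}\,K(\alpha_\mu T).\ }$$

> **Takeaway.** If $\mu>0$, all three methods follow the same curve $\alpha\mapsto K(\alpha_\mu T)$, within a factor $O((L/\mu)\log T)$. This curve is non-increasing, and it varies by at most a factor two on $\alpha\ge1/\mu$.

### 4.3 Comparison with SGD

Lower bounds allow us to compare actual runs. Let $\mathcal L_{\rm M}(\alpha)$ be the loss of method $\mathrm M\in\{\mathrm{SPS},\mathrm{NGN},\mathrm{SPP}\}$. Let $\mathcal L_{\rm SGD}(\beta)$ be that of SGD with constant step size $\beta$, on the same problem with the same $x_1$ and $T$.

**Corollary 4.5.** *Let the sample losses be $L$-smooth, and let $\beta\le\alpha$.*

1. *If $\beta\le2/L$, then $\mathcal L_{\rm M}(\alpha)\le16(1+\alpha L)(5+6\log_2T)\,\mathcal L_{\rm SGD}(\beta)$.*
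2. *If (B) holds and $T\ge4$, then $\mathcal L_{\rm M}(\alpha)\le112\,\kappa\,(1+\alpha L)\,\mathcal L_{\rm SGD}(\beta)$, with no further restriction on $\beta$.*
3. *If $\alpha\ge1/(2L)$, then $\mathcal L_{\rm SGD}(1/(2L))\le48\,\alpha L\,(5+16\log_2T)\,\mathcal L_{\rm M}(\alpha)$.*

So both the possible loss and the possible gain are essentially linear in $\alpha L$. Both occur.

**Proposition 4.6.** *Let $\alpha L\ge5$. There are least-squares problems in $\mathbb R^2$, with $L$-smooth sample losses and $C_s=0$, on which the following hold for all three methods.*

*(i) On the first problem, with the same step size $\alpha$ for $\mathrm M$ and SGD,*

$$\liminf_{t\to\infty}\mathbb E f(x_t^{\rm M})\ge\frac{1+\alpha L}{378}\,\sup_t\mathbb E f(x_t^{\rm SGD}),\qquad \liminf_{T\to\infty}\frac{\Omega_{\rm M}}{\Omega_{\rm SGD}}\ge\frac{\alpha L-10}{414}.$$

*(ii) On the second problem, $\mathcal L_{\rm M}(\alpha)\le\frac{43}{\alpha L}\inf_{\beta>0}\mathcal L_{\rm SGD}(\beta)$ for all $T\ge\alpha L$.*

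> **Takeaway.** The inequality $\delta_t^{\rm M}\le\delta_t^{\rm SGD}$ of SGT holds at a common point. It does not order the losses of two runs, or even their bounds. On smooth balanced problems, the ordering holds up to a factor of order $1+\alpha L$, and this order is sharp.

## 5 Conclusion

For convex problems, the agreement between the stability bound and the observed loss has a mathematical explanation. Under interpolation with exact lower bounds, the optimized bound for SPS and SPP is tight up to a logarithm on every instance. On smooth balanced problems, a refinement of it gives the learning-rate curve of SGD up to constants, and a sharp comparison with the adaptive methods.

Three questions remain open. The first is to characterize the last iterate under decaying schedules. The second is to find a trajectory-free formula for the adaptive methods when $\mu=0$ and $\alpha L$ is large. The third is to explain the agreement that SGT observe on non-convex problems.

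## References

- Asi, H. and Duchi, J. C. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- Balsubramani, A. Exact information accounting for SGD methods. arXiv:2610.00446, 2026.
- Berthier, R., Bach, F. and Gaillard, P. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.
- Brézis, D. Interpolation classes for monotone operators. In *Partial Differential Equations and Related Topics*, Springer, 1975.
- Cesari, T. and Colomboni, R. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- Dieuleveut, A., Durmus, A. and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
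- Grimmer, B. and Shen, Q. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- Karimi, H., Nutini, J. and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Loizou, N., Vaswani, S., Laradji, I. and Lacoste-Julien, S. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.
- Marshall, A. W., Olkin, I. and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Orabona, F. and D'Orazio, R. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.
- Orvieto, A., Lacoste-Julien, S. and Loizou, N. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.
- Orvieto, A. and Xiao, L. An adaptive stochastic gradient method with non-negative Gauss–Newton stepsizes. arXiv, 2024.
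- Schaipp, F., Gower, R. M. and Taylor, A. Step-size stability in stochastic optimization: A theoretical perspective. *ICML*, 2026. arXiv:2602.09842.
- Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.
- Wu, J., Bartlett, P. L., Telgarsky, M. and Yu, B. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.
- Zou, D., Wu, J., Braverman, V., Gu, Q. and Kakade, S. M. Benign overfitting of constant-stepsize SGD for linear regression. *JMLR*, 2023.

## A Auxiliary Lemmas and Missing Proofs

A convex $L$-smooth function $\phi$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\langle\nabla\phi(x),x-u\rangle\ge\phi(x)-\phi(u)+\frac{\|\nabla\phi(x)-\nabla\phi(u)\|^2}{2L}.\tag{8}$$

We also use the standard facts

$$\mathbb E_s\|\nabla f(x,s)-\nabla f(x_\star,s)\|^2\le2L\,h(x),\qquad\|\nabla\ell_s(x)\|^2\le2L\,\ell_s(x).\tag{9}$$

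**Lemma A.1.** *The function $e_S$ is convex and vanishes at $x_\star$. As $S$ grows, $e_S$ is non-increasing and $Se_S$ is non-decreasing. Moreover,*

$$e_S(z')\le2e_S(z)+\|z-z'\|^2/S.$$

*Under (B), $e_S(2x-y)\le\kappa\,[e_S(x)+e_S(y)]$.*

*Proof.* The first three sentences follow from the definition and $\|u-z'\|^2\le2\|u-z\|^2+2\|z-z'\|^2$. For the last, let $u,w$ attain $e_S(x),e_S(y)$. Test $e_S(2x-y)$ at $2u-w$, using (B) and $\|2a-b\|^2\le5(\|a\|^2+\|b\|^2)$. ∎

A subscript $n$ on $S,R,\Phi,\mathcal E$ or $z$ refers to the run stopped after $n$ steps.

**Lemma A.2.** *Assume (B) and $S\ge4\alpha_1$. For SGD, there is $n<T$ with*

$$S_n\ge S/2,\qquad R_n\le2R,\qquad \Phi_n\le(6\kappa+2)R.$$

*In particular, $e_S(x_1)\le7\kappa R$. No upper bound on the step sizes is needed.*

*Proof.* Let $n_0$ be the first index with $S_{n_0}\ge S/2$. Then $S_{n_0}\le3S/4$, so some $n\in[n_0,T-1]$ has $h_{n+1}\le4R$. Also $R_n\le SR/S_n\le2R$. Theorem 3.5 with $\bar\varepsilon=0$ now bounds $\Phi_n$. Finally, Jensen's inequality gives $e_S(x_1)\le e_{S_n}(x_1)\le\mathbb E\,e_{S_n}(z_n)\le\Phi_n$. ∎

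### A.1 Proofs for Section 4.1

**Proof of Theorem 4.1, upper bound.** We compare the iterates with a reference point that moves with the noise. Let $z^\circ=x_1-\sum_t\alpha_t\zeta_t$, and let $U$ attain $e_S(z^\circ)$. It is square integrable because the proximal map is non-expansive. Put

$$H=\mathbb E\,h(U),\qquad u_t=\mathbb E_tU,\qquad m_t=u_{t+1}-u_t.$$

Jensen's inequality gives $\mathbb E\,h(u_t)\le H$. The martingale $\mathbb E_t[U-z^\circ]$ starts at $u_1-x_1$ and has increments $m_t+\alpha_t\zeta_t$. Hence

$$S\mathcal E=SH+\tfrac12\|u_1-x_1\|^2+\tfrac12\sum_t\mathbb E\|m_t+\alpha_t\zeta_t\|^2.\tag{10}$$

Let $D_t=\mathbb E\|x_t-u_t\|^2$. Since $\mathbb E_tm_t=0$,

$$D_{t+1}=D_t-2\alpha_t\,\mathbb E\langle g_t,x_t-u_t\rangle+\mathbb E\|\alpha_tg_t+m_t\|^2.$$

Define $a,b,c\ge0$, which depend on $t$, by

$$a^2=\frac{\mathbb E\|g_t-\zeta_t\|^2}{2L},\qquad b^2=\frac{\mathbb E\|\nabla f(u_t,s_t)-\zeta_t\|^2}{2L},\qquad c^2=\frac{\mathbb E\|m_t+\alpha_t\zeta_t\|^2}{2\alpha_t}.$$

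By (9), $a^2\le h_t$ and $b^2\le H$. Using (8), the triangle inequality in $L^2$, and $\alpha_tL<2$, we get

$$\begin{aligned}\frac{D_{t+1}-D_t}{2\alpha_t}&\le-h_t+H-(a-b)^2+\big(\sqrt{\alpha_tL}\,a+c\big)^2\\&\le-h_t+(\alpha_tL-1)a^2+2a\big(b+\sqrt2\,c\big)+H+c^2.\end{aligned}$$

The first two terms sum to at most $-\omega h_t$. The third is at most

$$2\sqrt{3h_t(H+c^2)}\le\frac\omega2h_t+\frac6\omega(H+c^2).$$

Therefore

$$\frac{D_{t+1}-D_t}{2\alpha_t}\le-\frac\omega2h_t+\frac7\omega(H+c^2).$$

Multiply by $\alpha_t$, sum over $t$, and use (10). This gives $\frac\omega2SR\le\frac7\omega S\mathcal E$. ∎

**Proof of Theorem 4.1, lower bound.** Take $n$ from Lemma A.2, and set

$$e=e_{S_n},\qquad W=-\sum_{t\le n}\alpha_t\zeta_t,\qquad W'=-\sum_{t>n}\alpha_t\zeta_t.$$

*Step 1: replace the noise along the run by the noise at $x_\star$.* The vector $x_1+W-z_n$ is the sum of the martingale increments $\alpha_t(g_t-\zeta_t-\mathbb E_t[g_t-\zeta_t])$ for $t\le n$. By (9), its second moment is at most $2L\alpha_1S_nR_n$. Lemmas A.1 and A.2 then give

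$$\mathcal E_n=\mathbb E\,e(x_1+W)\le2\Phi_n+2\alpha_1LR_n\le(12\kappa+12)R\le15\kappa R.$$

*Step 2: pass from $n$ to $T$.* Consider $G(w)=\mathbb E\,e(x_1-2\sum_iw_i\zeta_i)$ for $w\in\mathbb R_+^T$. This function is convex and symmetric. It is also non-decreasing in each coordinate, because by Jensen's inequality its minimum in that coordinate is at zero. Such functions are monotone under weak majorization (Marshall et al., 2011, 3.A.8 and 3.C.2). That is, $G(w')\le G(w)$ whenever, for each $k$, the $k$ largest entries of $w'$ have sum at most that of the $k$ largest entries of $w$.

This condition holds for $w'=(\alpha_{n+1},\dots,\alpha_T)$ and $w=(\alpha_1,\dots,\alpha_n)$, both padded with zeros, since the steps are non-increasing and $S_n\ge S/2$. So $\mathbb E\,e(x_1+2W')\le\mathbb E\,e(x_1+2W)$.

Now $x_1+W+W'$ is the midpoint of $x_1+2W$ and $x_1+2W'$, and $x_1+2W=2(x_1+W)-x_1$. By Lemma A.1 and Jensen's inequality,

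$$\mathcal E\le\mathbb E\,e(x_1+W+W')\le\mathbb E\,e(x_1+2W)\le\kappa\,[\mathcal E_n+e(x_1)]\le2\kappa\,\mathcal E_n.$$

Together with Step 1, this gives $\mathcal E\le30\kappa^2R$. ∎

**Proof of Corollary 4.2.** Let $W=-\alpha\sum_t\eta_t\zeta_t$ and $p=\frac12(x_1+x_\star+W)$. Then $x_1+W=2p-x_\star$ and $x_\star+W=2p-x_1$. Convexity and Lemma A.1 give

$$\mathcal E\le\tfrac\kappa2(B+V),\qquad B\le\mathcal E,\qquad V\le\kappa\big(\tfrac12\mathcal E+B\big).$$

With Theorem 4.1, this proves $R\asymp B+V$.

By Lemma A.1, $B$ is non-increasing and $\alpha B(\alpha)$ is non-decreasing. Substituting $u=x_\star+\alpha y$ in the envelope gives

$$V(\alpha)=\mathbb E\min_y\Big\{h(x_\star+\alpha y)+\frac\alpha{2N}\Big\|y+\sum_t\eta_t\zeta_t\Big\|^2\Big\}.$$

Convexity of $h$ shows that $V(\alpha)/\alpha$ is non-decreasing, and (B) shows that $V(2\alpha)\le\kappa V(\alpha)$. The three claims follow from these properties of $B$ and $V$. ∎

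### A.2 Proofs for Sections 4.2 and 4.3

**Proof of Lemma 4.3.** Write $x=x_t$, $x^+=x_{t+1}$, $\ell=\ell_{s_t}$, $g=\nabla\ell(x)$, and $\Gamma=\|x^+-u\|^2-\|x-u\|^2$. If $g=0$, then $x^+=x$ and $\ell(x)\le\ell(u)$, so the claim holds. Otherwise, $q=\|g\|^2/(2\ell(x))$ lies in $[\mu,L]$.

*SPS.* The effective step is $\gamma=\min\{\alpha,1/(2q)\}\in[\alpha_L/2,2\alpha_\mu]$. Convexity and $\gamma\|g\|^2\le\ell(x)$ give $\Gamma\le-\gamma\ell(x)+2\gamma\ell(u)$.

*NGN.* Here $\gamma=\alpha/(1+\alpha q)\le\alpha_\mu$. By (9),

$$\|g-\nabla\ell(u)\|^2\ge\tfrac12\|g\|^2-\|\nabla\ell(u)\|^2\ge q\ell(x)-2L\ell(u).$$

So (8) gives $\langle g,x-u\rangle\ge(1+\frac q{2L})\ell(x)-2\ell(u)$. Using $1-\gamma q=1/(1+\alpha q)$, we obtain

$$\Gamma\le-\Big(\frac{2\gamma}{1+\alpha q}+\frac{\gamma q}L\Big)\ell(x)+4\gamma\ell(u).$$

If $\alpha q\le1$, the first term in the bracket is at least $\alpha/2$. Otherwise, the second is at least $1/(2L)$. In both cases the bracket is at least $\alpha_L/2$.

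*SPP.* Now $x^+=x-\alpha v$ with $v=\nabla\ell(x^+)$. Put $\Psi=\ell(x^+)+\frac\alpha2\|v\|^2$. Smoothness and (9) give

$$\ell(x)\le\ell(x^+)+\alpha\|v\|^2+\tfrac{L\alpha^2}2\|v\|^2\le(1+\alpha L)\Psi.$$

For any $w$, convexity and Young's inequality give

$$\begin{aligned}\Gamma&=-2\alpha\langle v,x^+-w\rangle+2\alpha\langle v,u-w\rangle-\alpha^2\|v\|^2\\&\le-\alpha\Psi+2\alpha\ell(w)+2\|u-w\|^2.\end{aligned}$$

If $\alpha\mu\le1$, take $w=u$ and note that $2\alpha\le4\alpha_\mu$.

Otherwise, we use the usual quadratic-growth argument (Karimi et al., 2016). Along the gradient flow of $\ell$ from $u$, inequality (7) shows that $\ell\to0$ and that $\sqrt\ell$ decreases by at least $\sqrt{\mu/2}$ per unit length. The flow thus converges to a point $w$ with $\ell(w)=0$ and $\|u-w\|^2\le2\ell(u)/\mu$. We conclude by $4/\mu\le8\alpha_\mu$. ∎

**Proof of Theorem 4.4.** Summing Lemma 4.3 in expectation, with $u$ deterministic, gives

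$$\tfrac12\alpha_LT\,\mathcal L\le\|x_1-u\|^2+8\alpha_\mu T\,\big(h(u)+\sigma^2\big).$$

Minimizing over $u$ proves the upper bound.

Summing instead from $k$ to $m-1$, with $u=x_k$, gives $\mathbb E\|x_m-x_k\|^2\le8\alpha_\mu(m-k)(h_k+\sigma^2)$. Apply Lemma 3.2 with constant weights $\alpha_\mu$, with $c=4$ and with $q_t=\sigma^2$. This proves the lower bound. ∎

**Proof of Corollary 4.5.** Theorem 4.4 with $\mu=0$ gives $\mathcal L_{\rm M}(\alpha)\le16(1+\alpha L)K(\beta T)$, since $K$ is non-increasing.

For part 1, (9) shows that the index of SGD satisfies $\Delta\le\beta L\,\mathcal L_{\rm SGD}\le2\mathcal L_{\rm SGD}$. Lemma 3.2, applied as in the proof of Theorem 3.3, then gives $K(\beta T)\le(5+6\log_2T)\mathcal L_{\rm SGD}$.

For part 2, Lemma A.2 gives $K(\beta T)\le7\kappa\,\mathcal L_{\rm SGD}$.

For part 3, note that SGD and SPS coincide at step size $1/(2L)$, by (9). Theorem 4.4 and Lemma A.1 give

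$$\mathcal L_{\rm SGD}(1/(2L))\le24\,K(T/(2L))\le48\,\alpha L\,K(\alpha T).$$

Now use the lower bound of Theorem 4.4. ∎

## B Examples

### B.1 The Logarithm in Theorem 3.3 Is Necessary

Run SPS with $\alpha=1$, $C=0$ and $x_1=0$ on the deterministic loss $f(x)=(\frac12e^{-x}-\frac1T)_+$. Here $\sigma^2=0$, and $y_t=\frac12e^{-x_t}$ is non-increasing.

While $y_t\ge2/T$, we have $f(x_t)\ge y_t/2\ge y_t^2$. Thus $x_{t+1}=x_t+y_t$, and $1/y_{t+1}=e^{y_t}/y_t\ge1/y_t+1$. It follows that $y_t\le\max\{1/t,2/T\}$ and $R\le(3+\ln T)/T$.

On the other hand, splitting the minimization at $u=\frac12\ln T$ gives

$$\Omega\ge e_T(0)\ge\min\Big\{\frac1{2\sqrt T}-\frac1T,\ \frac{\ln^2T}{8T}\Big\}.$$

Hence $\Omega/R$ is at least of order $\ln T$.

### B.2 Balanced Objectives

For quadratics, apply $\|2a-b\|^2\le5(\|a\|^2+\|b\|^2)$ in the seminorm defined by the Hessian.

Let $f(x,s)=\phi_s(\langle a_s,x\rangle)$ with $\phi_s$ twice differentiable, and put $z_s=\langle a_s,x_\star\rangle$. Since $\nabla f(x_\star)=0$,

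$$h(x)=\mathbb E\,D_s(\langle a_s,x-x_\star\rangle),\qquad D_s(w)=\phi_s(z_s+w)-\phi_s(z_s)-\phi_s'(z_s)w.$$

It is therefore enough to check the inequality in (B) for each $D_s$.

If $m\le\phi_s''\le M$, then $\frac m2w^2\le D_s(w)\le\frac M2w^2$, which gives $\kappa=5M/m$.

For the logistic loss, $\frac14e^{-|z|}\le\phi_s''(z)\le e^{-|z|}$. If $|z_s|\le r$, this implies $\frac14e^{-r}\psi\le D_s\le e^r\psi$, where $\psi(w)=|w|-1+e^{-|w|}$. The function $\psi$ is even and convex. Its derivative is concave on $\mathbb R_+$, so $\psi(3w)\le9\psi(w)$. Hence

$$\psi(2a-b)\le\tfrac23\psi(3a)+\tfrac13\psi(3b)\le6\,[\psi(a)+\psi(b)],$$

which gives $\kappa=24e^{2r}$.

### B.3 Theorem 4.1 Needs Balancedness

Let $f(x,s)=\frac12(|x|-r)_+^2+sx$ with $s$ uniform on $\{\pm1\}$. Take $x_1=x_\star=0$ and $\alpha=L=1$. SGD projects onto $[-r,r]$ and then adds a random sign.

So $y_t=(|x_t|-r)_+\le1$, and $\mathbb Ex_{t+1}^2\le\mathbb Ex_t^2-2r\,\mathbb Ey_t+1$. Summing, and using $h(x_t)\le y_t/2$, gives $R\le1/(4r)$ for every $T$. However,

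$$\mathcal E=\frac{\mathbb E\big(|s_1+\dots+s_T|-r\big)_+^2}{2(1+T)}\longrightarrow\frac12\qquad(T\to\infty).$$

The ratio $\mathcal E/R$ is therefore unbounded as $r$ grows.

### B.4 Proof of Proposition 4.6

**(i)** By rescaling the losses, we may take $\alpha=1$ and $L=1+m^2$ with $m\ge2$. Let $x=(p,r)$, $x_1=0$ and $\epsilon=1/(20m^4)$. Draw

$$f_1=\tfrac12(p/m-1)^2,\qquad f_2=\tfrac12(p+mr)^2,\qquad f_3=\tfrac12r^2$$

with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. Note that $f_\star\le f(0)=\epsilon/2$.

*SGD.* The three samples map $(p,r)$ to

$$\big((1-m^{-2})p+m^{-1},\ r\big),\qquad\big(-mr,\ -mp-(m^2-1)r\big),\qquad(p,0).$$

Let $P=\mathbb Ep^2$ and $Q=\mathbb Er^2$. Using $(a+b)^2\le\frac32a^2+3b^2$ for the first bound, one step gives

$$P^+\le(1-\tfrac\epsilon2)P+\epsilon\,(3m^{-2}+m^2Q),\qquad Q^+\le\epsilon\,(Q+2m^2P+2m^4Q).$$

By induction, $P\le8m^{-2}$ and $Q\le m^{-4}=20\epsilon$ at all times. Consequently,

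$$\mathbb Ef_1(x_t)\le\tfrac32,\qquad \mathbb Ef_2(x_t)\le9m^{-2},\qquad \mathbb Ef_3(x_t)\le10\epsilon.$$

The feature vectors $a_s$ have squared norms $m^{-2}$, $1+m^2$ and $1$, and $\delta_t=\|a_{s_t}\|^2f_{s_t}(x_t)$. Hence $\mathbb Ef(x_t)\le14\epsilon$, $\mathbb E\delta_t\le22\epsilon$ and $\Omega_{\rm SGD}\le23\epsilon$.

*The adaptive methods.* Each performs $x^+=x-w_s\nabla f_s(x)$ with fixed weights. For SPS, $w_s=\min\{1,1/(2\|a_s\|^2)\}$. For SPP, $w_s=1/(1+\|a_s\|^2)$. NGN coincides with SPP here, because its model is exact on these losses. In all cases,

$$w_1\ge\tfrac45,\qquad w_2\le m^{-2},\qquad w_3=\tfrac12.$$

The matrix $\mathbb E[w_sa_sa_s^\top]$ is positive definite with trace below one. So $\mathbb Ex_t$ converges to the minimizer $(p^\circ,r^\circ)$ of $\mathbb E[w_sf_s]$. With $\rho=p^\circ+mr^\circ$, the optimality conditions are

$$p^\circ=m-\frac{m^2w_2}{w_1}\rho,\qquad mr^\circ=-\frac{2\epsilon m^2w_2}{1-2\epsilon}\rho.$$

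Adding them gives $\rho\ge m/3$. By Jensen's inequality,

$$\liminf_t\mathbb Ef(x_t)\ge\epsilon\rho^2/2\ge\epsilon m^2/18.$$

The first claim follows from $1+\alpha L=2+m^2\le\frac32m^2$. For the second, $\liminf_T\Omega_{\rm M}\ge\liminf_TR\ge\epsilon(m^2-9)/18$, and $m^2-9=\alpha L-10$.

**(ii)** Draw $p^2/(2\alpha)$ and $Lr^2/2$ with equal probability, and start at $(\sqrt\alpha,1/\sqrt L)$. Then $f(x_1)=\frac12$.

Each adaptive method shrinks the sampled coordinate by a factor of at least two. Thus $\mathbb Ef(x_{t+1})\le\frac58\mathbb Ef(x_t)$, and $T\mathcal L_{\rm M}\le\frac43$.

For SGD with $\beta\ge2/L$, the second moment of $r$ never decreases, so $T\mathcal L_{\rm SGD}\ge T/4$. For $\beta<2/L$, each step multiplies $\mathbb Ep^2$ by at least $1-2/(\alpha L)$. Hence $\mathbb Ef(x_t)\ge\frac18$ for $t\le1+\alpha L/4$. In both cases, $T\mathcal L_{\rm SGD}\ge\alpha L/32$ when $T\ge\alpha L$. ∎
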